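\documentclass[a4paper,11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[left=3cm, right=3cm, top=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\pos}{\mathit{pos}}
\newcommand{\scan}{\mathsf{Scan}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{A short proof of the equilibrium theorem for hiding and exploration in trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the game of \citet{BDD}, a hider builds a network on $n$ nodes and places an
object in it, and a seeker explores the network without a map. We give a short
proof of their equilibrium theorem for the case where only trees can be built,
with hiding distances taken to be positive. The assertions about arbitrary
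equilibria all follow from the equality case of one chain of inequalities. For
networks with at most one cycle and an object within a known distance $d$ of the
source, we recover their bound of $9n/16+C(d)$ expected steps by a reduction to
trees, using a different seeking strategy. For fixed $d$ the same argument gives
$n/2+O(n/\log n)$.
\end{abstract}

\section{Introduction}

An intruder in a computer system learns its layout one machine at a time. The
owner, who decides on that layout, can delay the intruder by storing valuable
data far from the point of entry, but this also makes the data less convenient
to use. \citet{BDD} model this trade-off as a game between a hider, who designs
the network under a budget on links, and a seeker, who uncovers it node by node.

Their main theorem concerns the smallest budget, under which the network is a
tree. It exhibits an equilibrium in which the hider builds a line ending in a
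star and the seeker runs a randomized depth first search (DFS). It also describes
what all equilibria have in common. This second part needs an argument, because
the game is not zero-sum.

\subsection{Our contribution}

We prove all the assertions of that theorem, after one necessary correction to
the range of hiding distances (Remark~\ref{rem:zero}). The original proof computes
the exact search time of the DFS, first at leaves and then at other nodes, and
checks three types of deviation by the hider. It then determines search times in
an arbitrary equilibrium by two arguments by contradiction, and derives the
remaining assertions one at a time.

We use only an upper bound on the search time, which has the same proof at every
node. The main step is to divide the hider's equilibrium payoff by his benefit
from the hiding place. This turns it into a search time, and shows that the DFS
is at least as fast as the seeker's equilibrium strategy at every hiding place in
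use. In equilibrium the resulting chain of inequalities must be tight. The
hider's payoff, his hiding distances and the optimality of the DFS can then be
read off together.

The bound for trees also replaces the case analysis that \citet{BDD} use for
networks with at most one cycle, where the object is within a known distance $d$
of the source. We give a seeking strategy which, on a network with a short cycle,
is a randomized DFS on a tree with one more node. It yields their bound
$9n/16+C(d)$, and for fixed $d$ it lowers the coefficient $9/16$ to $1/2+o(1)$,
answering one of their closing questions. We make no claim about the particular
strategy that they use for this case.

\subsection{Related literature}

The model, the equilibrium strategies and the estimates in Lemmas~\ref{lem:dfs}
and~\ref{lem:palm} are all in \citet{BDD}, whose proof is the only earlier proof
of the theorem that we know. They attribute the exact search time of the DFS to
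\citet{AFGLS}. Expanding search was introduced by \citet{AL13}.

Pairing a search with its reverse, as we do in Lemma~\ref{lem:dfs}, is a classical
device, used by \citet{Gal79} for tours of a network. For expanding depth first
searches of a known tree it appears in \citet{ADL19} and \citet{AL20}. \citet{GP24}
use an involution to compare two exits of a maze under a randomized DFS. Our
treatment of equilibria adapts the textbook argument that all saddle points of a
zero-sum game have the same value.

The strategy for networks with a cycle also has predecessors. \citet{GA90} search
an unknown maze by fixing a random order of the links at each node.
\citet{Pet26} splits nodes into copies, so that a DFS can resume at a node that
it has already visited; his aim is to avoid fatal nodes. Depth bounds, and the
idea of changing course when the cycle closes, are used by \citet{BDD}. We add a
rule for splitting one node that makes the reduction to a tree exact, and we
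choose the depth bound at random.

\section{Preliminaries}

\paragraph{Graphs.} Graphs are finite, simple and undirected, and $d_G(u,v)$ is
the distance between $u$ and $v$ in $G$. Trees are rooted at a node $s$. The
\emph{depth} of a node $h$ is its distance from $s$, and its \emph{ancestors} are
the nodes other than $h$ on the path from $s$ to $h$. A node of depth $d$ has $d$
ancestors. A connected graph with $n$ nodes is a tree if it has $n-1$ links, and
has exactly one cycle if it has $n$ links.

\paragraph{Finite sequences.} For a sequence $z=(z_0,\ldots,z_{n-1})$ of distinct
nodes we write $\pos(z_i,z)=i$. Thus $\pos(h,z)$ counts the nodes that precede $h$.

\section{The model}

Fix a set $V$ of $n\geq 2$ nodes, a source $s\in V$ and a budget $b\geq n-1$. A
pure strategy of the hider is a pair $x=(G,h)$, where $G$ is a connected graph on
$V$ with at most $b$ links and $h\in V$ is the hiding place.

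The seeker starts at $s$. She sees the nodes that she has visited, the links
incident to them and the other ends of those links. A pure strategy tells her,
given these observations and the order of her visits, which unvisited neighbour
of a visited node to visit next. On $G$ it produces a \emph{seeking sequence} $z$,
which begins with $s$ and lists every node once.

The players choose simultaneously and may randomize. For strategies $\eta$ of the
hider and $\sigma$ of the seeker, let $T(\eta,\sigma)$ be the expected value of
$\pos(h,z)$. When the hider plays $x=(G,h)$, the payoffs to the seeker and to the
hider are, respectively,
\[
-T(x,\sigma) \qquad\text{and}\qquad A(d_G(s,h))\,T(x,\sigma),
\]
and they extend to mixed hiding strategies by taking expectations. In \citet{BDD}
the benefit from a hiding place is positive and does not increase with its
distance from $s$. We need only $A\geq 0$ and $A(1)>0$, which we assume throughout.

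\section{The analysis}

\subsection{Budget $b=n-1$}

Under this budget every feasible network is a tree. At each step, the
\emph{randomized DFS} takes the last visited node that still has unvisited
neighbours, and visits one of those neighbours chosen uniformly at random.

For $1\leq d\leq n-1$, a \emph{palm tree of height $d$} consists of a path on $d$
nodes starting at $s$, the \emph{trunk}, and $n-d$ leaves joined to the last node
of the trunk, the \emph{crown}. Let $\beta^d$ be a hiding strategy that builds such
a tree and hides at a uniformly random node of the crown. Put
\[
L(d)=\frac{n+d-1}{2},\qquad
M=\max_{1\leq d\leq n-1}A(d)L(d),\qquad
D^\star=\operatorname*{arg\,max}_{1\leq d\leq n-1}A(d)L(d).
\]
Since $A(1)>0$, we have $M>0$.

\begin{theorem}[\citealp{BDD}]
\label{th:main}
Let $b=n-1$, let $\eta=\beta^{d^\star}$ with $d^\star\in D^\star$, and let $\sigma$
be the randomized DFS. Then:
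\begin{itemize}
\item[(i)] $(\eta,\sigma)$ is a Nash equilibrium;
\item[(ii)] $\eta$ gives the hider $M$ against every seeking strategy;
\item[(iii)] the hider gets $M$ in every Nash equilibrium;
\item[(iv)] $\sigma$ is a best response to every equilibrium strategy of the hider;
\item[(v)] all Nash equilibria give the seeker the same payoff if and only if
$|D^\star|=1$.
\end{itemize}
\end{theorem}

We use one estimate for each player.

\begin{lemma}
\label{lem:dfs}
On a tree with $N$ nodes, the randomized DFS reaches a node $h$ of depth $d$ in at
most $(N+d-1)/2$ steps in expectation.
\end{lemma}

\begin{proof}
The search amounts to ordering the children of each node, uniformly and
independently, and exhausting their subtrees in that order. Pair each run with
the equally likely run in which all the orders are reversed. Only an ancestor of
$h$ can precede $h$ in both runs. Indeed, a descendant of $h$ never precedes it,
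and the path to any other node separates from the path to $h$ into two subtrees
that the two runs search in opposite orders. So the two positions of $h$ add up
to at most $(N-1)+d$.
\end{proof}

\begin{lemma}
\label{lem:palm}
For $1\leq d\leq n-1$ and every seeking strategy $\sigma'$, $T(\beta^d,\sigma')=L(d)$.
\end{lemma}

\begin{proof}
In every seeking sequence the crown fills positions $d,\ldots,n-1$, whose mean is
$L(d)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
By Lemma~\ref{lem:palm}, against $\eta$ every seeking strategy gives the seeker
$-L(d^\star)$ and the hider $M$. By Lemma~\ref{lem:dfs}, against $\sigma$ no hiding
strategy earns more than $M$ (hiding at $s$ earns $0$). This proves (i) and (ii).

Let $(\eta',\sigma')$ be any equilibrium and let $u$ be the hider's payoff in it.
By (ii), $u\geq M>0$. Each $x=(G,h)$ in the support of $\eta'$ earns
$A(d)T(x,\sigma')=u$, where $d=d_G(s,h)$. Hence $A(d)>0$, $d\geq 1$, and, by the
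definition of $M$ and Lemma~\ref{lem:dfs},
\begin{equation}
\label{eq:chain}
T(x,\sigma')\;=\;\frac{u}{A(d)}\;\geq\;\frac{M}{A(d)}\;\geq\;L(d)\;\geq\;T(x,\sigma).
\end{equation}
But $T(\eta',\sigma')\leq T(\eta',\sigma)$, because $\sigma'$ is a best response to
$\eta'$. So equality holds throughout~\eqref{eq:chain} for every $x$ in the
support.

Equality in the first inequality is (iii), and equality of the two ends gives
(iv). Equality in the second inequality says that $d\in D^\star$. As
$T(x,\sigma')=L(d)$, the seeker's payoff is $-L(d^\star)$ if $D^\star=\{d^\star\}$.
If $|D^\star|>1$, the equilibria in (i) already give her different payoffs,
because $L$ is strictly increasing. This proves (v).
\end{proof}

\begin{remark}
\label{rem:zero}
\citet{BDD} define $D^\star$ by maximizing over $\{0,\ldots,n-1\}$. Their set is
the same as ours unless it contains $0$, and that value has to be left out: there
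is no palm tree of height $0$, and hiding at $s$ earns $0$ rather than $A(0)L(0)$.
For instance, if $n=2$, $A(0)=2$ and $A(1)=1$, their set is $\{0,1\}$, although the
seeker gets $-1$ in every equilibrium.
\end{remark}

\subsection{Budget $b=n$}

The network may now contain one cycle. As in \citet{BDD}, we fix an integer
$d\geq 1$, known to the seeker, and bound the time needed to find a hiding place
at distance at most $d$ from $s$. The obstacle is that a subtree attached to the
cycle can be approached from two sides, so the DFS tends to reach it too early.

We correct this with the following procedure. When the seeker visits a node $v$,
she draws a uniformly random ordering $\Lambda_v$ of the links at $v$, leaving out
the link by which she arrived. All links are initially \emph{unused}. For a
visited node $w$, a list $\Lambda$ of links at $w$ and an integer $\ell\geq 0$, the
call $\scan(w,\Lambda,\ell)$ does nothing if $\ell=0$. Otherwise it goes through
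$\Lambda$ in order. Whenever it comes to a link $wv$ that is still unused, it marks
the link as used and proceeds as follows:
\begin{itemize}
\item if $v$ is unvisited, it visits $v$ and calls $\scan(v,\Lambda_v,\ell-1)$;
\item if $v$ has been visited, it makes no step and calls
$\scan(v,\Lambda',\ell-1)$, where $\Lambda'$ is the part of $\Lambda_v$ that
precedes $wv$.
\end{itemize}
The strategy $\tau_k$ runs $\scan(s,\Lambda_s,k)$ and then visits any remaining
nodes in an arbitrary admissible order. The procedure terminates, since each
recursive call uses a new link. It depends only on what the seeker observes and
on her random draws, so it defines a mixed seeking strategy.

\begin{example}
Suppose that $s$ has three links, two on the cycle and one leading to $h$, and
that a subtree hangs by one link from another node of the cycle. As \citet{BDD}
observe, the DFS searches such a subtree before $h$ with probability $2/3$. Under
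$\tau_k$ with $k>n$, this probability is $0$, $1/2$ or $1$ according as the link
towards $h$ is first, second or third in $\Lambda_s$. The average is $1/2$, as it
would be on a tree.
\end{example}

The depth bound $k$ keeps the seeker from following a very long cycle. As she does
not know the length of the cycle, she picks the bound at random. For an integer
$m\geq 1$, let $\sigma_m$ draw $j$ uniformly from $\{1,\ldots,m\}$ and play
$\tau_{k_j}$, where $k_j=(2^j-1)(d+1)$. The Appendix proves the following bound.

\begin{proposition}
\label{pr:cycle}
Let $d,m\geq 1$ be integers, let $G$ be a connected graph on $V$ with at most $n$
links, and let $d_G(s,h)\leq d$. Then
\[
T((G,h),\sigma_m)\leq\left(\frac12+\frac1{2m}\right)n+\frac{2^m(d+1)}{m}.
\]
\end{proposition}

For $m=8$ the bound is $9n/16+32(d+1)$. This is the guarantee in Proposition~1 of
\citet{BDD}, for a different strategy and with a larger additive term than the
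one in their proof. For $n\geq 2(d+1)$ and $m=\lfloor\log_2(n/(d+1))\rfloor$, the
bound is at most $n/2+3n/(2m)$, which is $n/2+O(n/\log n)$ when $d$ is fixed. By
Lemma~\ref{lem:palm}, the coefficient $1/2$ cannot be lowered.

\section{Conclusions}

On trees, the equilibrium theorem rests on two facts: a palm tree secures $M$ for
the hider, and the randomized DFS holds him to $M$. These facts constrain every
equilibrium because the hider's payoff is the seeker's cost multiplied by a factor
that the hider alone controls.

With one more link and a fixed, known bound $d$ on the hiding distance, the best
guarantee for the seeker is still $(1/2+o(1))n$ steps. We have not settled whether
$n/2+C(d)$ steps suffice, a further question raised by \citet{BDD}.

\appendix

\section*{Appendix}

\section*{Upper bound on the search time when $b=n$}

Fix $d$, $G$ and $h$ as in Proposition~\ref{pr:cycle}. If $G$ has a cycle $K$, let
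$\rho$ be the largest distance from $s$ to a node of $K$. If $G$ is a tree, let
$\rho=\infty$. We show that $\tau_k$ reduces to a search on a tree when $k$ is
either too small to reach all of $K$ or large enough to go round it.

\begin{lemma}
\label{lem:cut}
If $d\leq k<\rho$ or $k\geq 2\rho+d+1$, then $T((G,h),\tau_k)\leq (n+k)/2$.
\end{lemma}

\begin{proof}
Suppose that $d\leq k<\rho$. The nodes within distance $k$ of $s$ induce a tree
that contains $h$, and $\scan(s,\Lambda_s,k)$ is the randomized DFS on this tree.
Lemma~\ref{lem:dfs} gives the bound.

Suppose that $k\geq 2\rho+d+1$. Let $e$ be the node of $K$ nearest to $s$. Let $f$
and $f'$ be the two links of $K$ at $e$, with $f$ before $f'$ in $\Lambda_e$, and
let $F$ be the set of links between them in $\Lambda_e$. Condition on $f$ and $F$.
Form a graph $H$ from $G$ by detaching $f'$ and the links of $F$ from $e$ and
attaching them to a new node $e'$. This opens $K$ into a path from $e$ to $e'$, so
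$H$ is a tree with $n+1$ nodes.

Since $\rho=d_G(s,e)+\lfloor |K|/2\rfloor$, the depth of $e'$ in $H$ is
\[
d_G(s,e)+|K|\leq 2\rho+1<k.
\]
The links of $K$ and those of a shortest path from $s$ to $h$ in $G$ together
connect $s$ to $h$ in $H$. So the depth of $h$ in $H$ is at most $d+|K|\leq k$.

The procedure enters the cycle along $f$ and comes back to $e$ along $f'$. At that
moment the unused links preceding $f'$ in $\Lambda_e$ are exactly those of $F$, so
the second call at $e$ acts as a visit to $e'$. When the first call at $e$ resumes,
it skips $F$ and $f'$, which have been used. Hence $\scan(s,\Lambda_s,k)$ is a depth
first search of $H$ truncated at depth $k$, except that the visit to $e'$ costs no
step.

The orderings $\Lambda_e$ consistent with $f$ and $F$ are those that contain a
consecutive block consisting of $f$, then $F$ in some order, then $f'$. Such an
ordering is specified by two free choices: an ordering of $F$, and an ordering of
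the links of $\Lambda_e$ in which the block is replaced by $f$. These are the
orders of the children of $e'$ and of $e$ in $H$, which are therefore uniform and
independent. The conditioning does not affect the draws at other nodes. So the
search is the randomized DFS on a tree with at most $n+1$ nodes in which $h$ has
depth at most $k$. Lemma~\ref{lem:dfs} bounds the conditional expectation by
$(n+k)/2$, and averaging over $f$ and $F$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:cycle}]
We have $k_1>d$ and $k_{j+1}=2k_j+d+1$. If $k_j\geq\rho$, then $k_i\geq 2\rho+d+1$
for all $i>j$. So Lemma~\ref{lem:cut} applies to all but at most one of
$k_1,\ldots,k_m$. For that one the search takes fewer than $n$ steps, which exceeds
the bound of the lemma by at most $n/2$. Therefore
\[
T((G,h),\sigma_m)\leq\frac1m\left(\frac n2+\sum_{j=1}^m\frac{n+k_j}{2}\right)
\leq\frac n2+\frac{n}{2m}+\frac{2^m(d+1)}{m}.\qedhere
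\]
\end{proof}

\end{document}
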